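\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\muh}{\widehat\mu}
\newcommand{\nuh}{\widehat\nu}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}
\begin{frontmatter}
\title{Inadmissibility of equivariant pooling in $k$-sample problems with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimators that shrink $k$ normal means in $\Rb^p$ toward a pooled mean are usually equivariant under changes of origin and unit. When the variance is unknown, we show that equivariance, admissibility and effective pooling are incompatible, even for $p=1$. Every admissible equivariant estimator is generalized Bayes, with a marginal likelihood that has no zeros in an explicit complex domain. It follows that the standard hierarchical Bayes estimator is inadmissible once the residual degrees of freedom $n$ pass an explicit threshold. For large $n$, the same holds for every fixed non-normal proper prior on the standardized contrasts. When the means are equal, an admissible minimax equivariant estimator can save at most $n^{-1+o(1)}$ in risk. Such estimators exist if and only if $p\le2$ and $p(k-1)\ne2$, and an estimator in closed form attains this rate when $p\le 2$ and $p(k-1)\ge3$.
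\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that we observe independent random variables
\begin{equation}
X_i\sim\Nc_p(\mu_i,\sigma^2V_i),\quad i\in\{1,\ldots,k\},\qquad S/\sigma^2\sim\chi^2_n,
\label{eqn:model}
\end{equation}
where $k\ge2$, $p\ge1$, $n\ge1$ and $\omega=(\mu_1,\ldots,\mu_k,\sigma^2)$ is unknown. An estimator $\muh=(\muh_1,\ldots,\muh_k)$ is judged by its risk $R(\omega,\muh)$ under the loss
\begin{equation}
\sigma^{-2}\sum_{i=1}^k\Vert\muh_i-\mu_i\Vert^2_{Q_i},\qquad \Vert x\Vert_Q^2=x^\top Qx.
\label{eqn:loss}
\end{equation}
The matrices $V_i$ and $Q_i$ are known and positive definite. The estimator $X=(X_1,\ldots,X_k)$ is minimax, with constant risk $r_0=\sum_i\tr(V_iQ_i)$. We write $d=p(k-1)$ for the number of contrasts. The one-way layout has $p=1$, and $k$ straight-line regressions with a common error variance have $p=2$.

If the means are thought to be close, one shrinks the $X_i$ toward a pooled mean. Lindley's estimator \cite{lindley}, the preliminary test estimator, and the empirical and hierarchical Bayes estimators in Section~2.1 of Imai, Kubokawa and Ghosh \cite{ikg} all do so. They are also all \emph{equivariant}, by which we mean that
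\begin{equation}
\muh_i(\rho X_1+\nu,\ldots,\rho X_k+\nu,\rho^2S)=\rho\,\muh_i(X_1,\ldots,X_k,S)+\nu,\qquad \rho>0,\ \nu\in\Rb^p.
\label{eqn:equiv}
\end{equation}
In words, the answer does not depend on the origin or the unit of measurement. The default Bayesian analysis has this property automatically. It takes a flat prior on the common mean, a power prior on $\sigma$, and some prior on the contrasts divided by $\sigma$.

For $p\ge3$, Imai et al.\ \cite{ikg} improved on such rules by shrinking the pooled mean toward zero. For $p\ge5$ and $n$ large enough, they obtained an admissible minimax estimator, at the price of giving up both parts of (\ref{eqn:equiv}). Their improvement is the Stein effect in the pooled mean, which is absent when $p\le2$. This leaves the question of whether a good pooling rule can be admissible while the pooled mean is left alone.

Existing theory suggests that it can. If $\sigma^2$ is known and $p\le2$, a flat prior on the common mean combined with any proper prior on the contrasts gives an admissible estimator; see \cite{brown,bs,bst} for the general theory. For unknown $\sigma^2$, Maruyama and Strawderman \cite{ms20,ms21,ms23} proved that the standard hierarchical Bayes estimators of a mean vector are admissible. Applied to (\ref{eqn:model}), their results give admissibility among all rules based on the sample contrasts and $S$. Such rules ignore the pooled mean, which is independent of these statistics and has an unrestricted expectation.

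We show that the answer is nevertheless negative. The underlying idea is that of Stein \cite{stein64}: an observation with unknown mean still carries usable information about the variance. Improved variance estimators were inserted into the James--Stein rule in \cite{george,kmmn}. Our results concern all equivariant rules, including those known to be admissible when the pooled mean is discarded.

Section~\ref{sec:inad} gives a necessary condition for admissibility in terms of complex zeros of the marginal likelihood. The hierarchical Bayes estimator of \cite{ikg} violates it beyond an explicit value of $n$, which is $n=10$ for the uniform prior on the variance ratio. Every fixed non-normal proper prior violates it for large $n$.

Section~\ref{sec:minimax} shows that no other choice of prior avoids the difficulty. Up to logarithms, an admissible equivariant estimator trades risk near the hypothesis of equal means against risk elsewhere no better than a linear estimator. If it is minimax, its saving under the hypothesis is at most $n^{-1+o(1)}$. We also determine exactly when admissible minimax equivariant estimators exist, and show that this rate is attained. The longer proofs are collected in Section~\ref{sec:proofs}.

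\section{Inadmissibility of equivariant estimators}\label{sec:inad}

\subsection{Contrasts and the pooled mean}

Regard $X$ as a vector in $\Rb^{pk}$. Let $\Sigma$ and $Q$ be block diagonal with blocks $V_i$ and $Q_i$, and let $J=(I_p,\ldots,I_p)^\top$. Choose a $d\times pk$ matrix $H$ with $HJ=0$ and $H\Sigma H^\top=I_d$. Then
$$
Z=HX\sim\Nc_d(\theta,\sigma^2I_d),\qquad Y=(J^\top\Sigma^{-1}J)^{-1/2}J^\top\Sigma^{-1}X\sim\Nc_p(\zeta,\sigma^2I_p)
$$
are independent, and $X=\Sigma H^\top Z+J(J^\top\Sigma^{-1}J)^{-1/2}Y$. We identify estimators of the means with estimators of $(\theta,\zeta)$. The hypothesis $\mathcal H_0:\mu_1=\cdots=\mu_k$ is $\theta=0$. Put
$$
T=S+\Vert Z\Vert^2,\qquad U=Z/\sqrt T,\qquad K=(n+d)/2,\qquad \eta=1/\sigma^2 .
$$
The statistic $U$ takes values in the open unit ball $\Bb$ of $\Rb^d$. The ball of radius $r$ is denoted by $\Bb_r$.

We call an estimator $\delta$ of $\theta$ \emph{contrast admissible} if no estimator based on $(Z,Y,S)$ dominates it under the loss $\eta\Vert\delta-\theta\Vert^2$.

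\begin{lem}\label{lem:reduce}
If an equivariant estimator is admissible under $(\ref{eqn:loss})$, then $p\le2$ and the estimator equals $(\delta,Y)$ almost everywhere, where $\delta=\sqrt T\,g(U)$ is contrast admissible.
\end{lem}

\begin{proof}
Admissibility does not depend on the positive definite matrix in a quadratic loss; this is Shinozaki's lemma, see \cite{rao}. Indeed, if $\muh+f$ dominates $\muh$ for the matrix $Q$ and $\muh$ has finite risk somewhere, then $\muh+\epsilon\widetilde Q^{-1}Qf$ dominates $\muh$ for $\widetilde Q$ when $\epsilon>0$ is small. We may thus use the identity matrix in the coordinates $(\theta,\zeta)$.

By (\ref{eqn:equiv}), the estimator has the form $(\sqrt Tg(U),Y+\sqrt Te(U))$. By independence, the term $e$ adds $\eta\E\{T\Vert e(U)\Vert^2\}$ to the risk, so $e=0$. The loss is additive, so neither component can be dominated. For the component $Y$ this forces $p\le2$ \cite{js}.
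\end{proof}

With $Q_*=H\Sigma Q\Sigma H^\top$, an estimator $\muh=(\delta(Z,S),Y)$ satisfies
\begin{equation}
R(\omega,\muh)-r_0=\eta\,\E\big(\Vert\delta-\theta\Vert_{Q_*}^2-\Vert Z-\theta\Vert_{Q_*}^2\big).
\label{eqn:riskdiff}
\end{equation}

\subsection{A necessary condition for admissibility}

For a nonzero measure $\pi$ on $\Rb^d$ and $t>0$, define
\begin{equation}
N_{t,\pi}(u)=\int e_t(\vt^\top u)\,e^{-\Vert\vt\Vert^2/2}\,\pi(d\vt),\qquad
e_t(y)=\int_0^\infty v^{t-1}e^{\sqrt v\,y-v/2}\,dv .
\label{eqn:N}
\end{equation}
We only consider $\pi$ for which this is finite on $\Bb$. Integration by parts gives
\begin{equation}
N_{t+1,\pi}=2tN_{t,\pi}+u^\top\nabla N_{t,\pi}.
\label{eqn:rec}
\end{equation}
Consider the prior under which $\theta/\sigma$, $\eta$ and $\zeta$ have the product measure $\pi\times\eta^{-c}d\eta\times d\zeta$, where $c<K$. The substitution $v=\eta T$ shows that the posterior mean is $(\delta_{\pi,c},Y)$, with
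\begin{equation}
\delta_{\pi,c}=\sqrt T\,\nabla N_{t,\pi}(U)/N_{t+1,\pi}(U),\qquad t=K-c.
\label{eqn:Bayes}
\end{equation}
This is also the generalized Bayes rule under (\ref{eqn:loss}) when $\eta^{-c}$ is replaced by $\eta^{-c-1}$. Thus $c=0$ gives the Bayes rule for the usual prior $d\eta/\eta$.

The function $N_{t,\pi}$ extends holomorphically to
$$
\Dc=\{u\in\Cb^d:\ \Vert\re(wu)\Vert^2<\re(w^2)\text{ for some }w\in\Cb\text{ with }|w|=1\}.
$$
To see this, take $|\arg w|<\pi/4$ and rotate the contour in (\ref{eqn:N}) by $w^2$. This yields
$$
|e_t(y)|\le\{\re(w^2)\}^{-t}\,e_t\big[\re(wy)/\{\re(w^2)\}^{1/2}\big].
$$
Since $e_t$ is convex on $\Rb$, the integrand in (\ref{eqn:N}) has an integrable majorant near each point of $\Dc$.

The domain $\Dc$ is star-shaped about the origin and contains the tube $\Vert\re u\Vert<1$. It also contains $(y,0,\ldots,0)^\top$ whenever $\re(y^2)<1$. For the latter, choose $w$ with $w^2(2-y^2)>0$; the defining inequality then reads $|y^2|<|2-y^2|$.

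\begin{thm}\label{thm:main}
Let $\delta=\sqrt Tg(U)$ have finite risk at some parameter point, and let $Y_1$ be the first coordinate of $Y$. Either $\delta$ is dominated under the loss $\eta\Vert\delta-\theta\Vert^2$ by
\begin{equation}
\sqrt T\,\big\{g(U)+(\sqrt T/|Y_1|)^{\kappa}\,h(U)\big\}
\label{eqn:dom}
\end{equation}
for some $\kappa\in(0,1/2)$ and some square integrable $h$ with compact support in $\Bb$, or there is a holomorphic function $\Lambda$ on $\Dc$, with $\Lambda(0)=0$, such that
\begin{itemize}
\item[\rm(a)] $u^\top g(u)<1$ and $\nabla\Lambda(u)=2g(u)/\{1-u^\top g(u)\}$ for almost every $u\in\Bb$;
\item[\rm(b)] for every $t\in(K,K+1/4)$, there is a measure $\pi_t$ with $e^{t\Lambda}=N_{t,\pi_t}$.
\end{itemize}
\end{thm}

Condition (a) gives $g=\nabla\Lambda/(2+u^\top\nabla\Lambda)$. By (b) and (\ref{eqn:rec}), a contrast admissible equivariant rule is therefore of the form (\ref{eqn:Bayes}) for every $c\in(-1/4,0)$ at once. The corresponding marginal likelihoods are powers of one another, and this is what excludes zeros.

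\begin{prp}\label{prp:zero}
If $N_{K-c,\pi}$ has a zero in $\Dc$, then $\delta_{\pi,c}$ is not contrast admissible. In particular, $(\delta_{\pi,c},Y)$ is inadmissible under $(\ref{eqn:loss})$ for every $p\ge1$.
\end{prp}

\begin{proof}
Let $t=K-c$. By (\ref{eqn:rec}) and (\ref{eqn:Bayes}), $\nabla\log N_{t,\pi}=2tg/(1-u^\top g)$. If $\delta_{\pi,c}$ were contrast admissible, Theorem~\ref{thm:main} would give $N_{t,\pi}=N_{t,\pi}(0)e^{t\Lambda}$ on $\Bb$, and hence on $\Dc$.
\end{proof}

\subsection{Hierarchical Bayes estimators}

Take $Q_i=V_i^{-1}$. In the hierarchical prior of \cite{ikg}, the $\mu_i$ are conditionally independent and distributed as $\Nc_p\{\nu,(1-\lambda)V_i/(\lambda\eta)\}$. The hyperprior is $\lambda^{a-1}\eta^{-c}\,d\nu\,d\lambda\,d\eta$ on $0<\lambda<1$, where $a>-d/2$. Their estimator $\muh^{HB1}$ is the posterior mean. It equals $(\delta_{\pi,c},Y)$ with
\begin{equation}
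\pi=\int_0^1\Nc_d\{0,(\lambda^{-1}-1)I_d\}\,\lambda^{a-1}d\lambda .
\label{eqn:HB}
\end{equation}

\begin{thm}\label{thm:HB}
Let $Q_i=V_i^{-1}$. If $n\ge2(a+c)+12$, then $\muh^{HB1}$ is inadmissible for all $p\ge1$ and $k\ge2$. Moreover, its estimator of $\theta$ is not contrast admissible.
\end{thm}

For $c=0$, $d\ge3$ and $-1\le a<n/2+1$, the same estimator of $\theta$ is admissible among all rules based on $(Z,S)$ \cite{ms21,ms23}. In these cases the inadmissibility is due entirely to the presence of the pooled mean. The uniform prior on the variance ratio has $a=-1$, and its Bayes rule is inadmissible for all $n\ge10$.

The next theorem shows that nothing is special about (\ref{eqn:HB}).

\begin{thm}\label{thm:fixed}
Fix $c$ and a nonzero measure $\pi$ with $\int(1+\Vert\vt\Vert)^{-m}\pi(d\vt)<\infty$ for some $m\ge0$. Suppose that $e^{-\Vert\vt\Vert^2/2}\pi(d\vt)$ is not proportional to a (possibly degenerate) normal distribution. Then, for all sufficiently large $n$, $\delta_{\pi,c}$ is not contrast admissible and $(\delta_{\pi,c},Y)$ is inadmissible. This applies to every non-normal probability distribution $\pi$.
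\end{thm}

\begin{proof}
The entire function $L(x)=\int\exp(\vt^\top x-\Vert\vt\Vert^2/2)\,\pi(d\vt)$ satisfies
$$
|L(x)|\le C(1+\Vert x\Vert)^m\exp(\Vert\re x\Vert^2/2).
$$
Hence $N_{t,\pi}$ is finite on $\Bb$. With $G\sim\chi^2_{2t}$, the same bound gives
$$
N_{t,\pi}(x/\sqrt{2t})/\{2^t\Gamma(t)\}=\E\,L\big[\{G/(2t)\}^{1/2}x\big]\longrightarrow L(x)
$$
locally uniformly on $\Cb^d$ as $t\to\infty$.

Suppose that $\delta_{\pi,c}$ is contrast admissible for infinitely many $n$. Proposition~\ref{prp:zero} and Hurwitz's theorem show that $L$ has no zeros. We finish as in Cram\'er's theorem \cite{cramer}. The real part of the entire function $\log L$ is at most $C(1+\Vert x\Vert^2)$, so $\log L$ is a polynomial of degree at most two. Thus $e^{-\Vert\vt\Vert^2/2}\pi(d\vt)$ is proportional to a normal distribution. If $\pi$ is a probability distribution, it is then normal itself.
\end{proof}

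\begin{remark}
Theorem~\ref{thm:fixed} covers the half-Cauchy prior on the ratio of standard deviations, as well as Laplace, horseshoe and spike-and-slab priors on $\theta/\sigma$, provided that they do not vary with $n$. Sometimes the zero is explicit. For the Bayesian version of the preliminary test, let $\pi$ give equal weight to the origin and to $\Nc_d(0,\tau I_d)$, and let $c=0$. Then
$$
N_{K,\pi}(y,0,\ldots,0)\propto1+(1+\tau)^{-d/2}\{1-\tau y^2/(1+\tau)\}^{-K}.
$$
Equating the expression in braces to $(1+\tau)^{-d/(2K)}e^{i\pi/K}$ gives a zero with $\re(y^2)<1$, and hence inadmissibility, whenever $(1+\tau)^{n/(n+d)}\cos\{2\pi/(n+d)\}>1$.
\end{remark}

\begin{remark}
Linear regression with an intercept and $d$ centered regressors has the same canonical form, with $p=1$. The hyper-$g$ prior $(1+g)^{-3/2}dg$ of \cite{liang} corresponds to $a=1/2$ and $c=1$. By Theorem~\ref{thm:HB}, its posterior mean of the slopes is inadmissible whenever there are at least $15$ residual degrees of freedom.
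\end{remark}

\begin{remark}
The function $h$ in (\ref{eqn:dom}) is obtained by a separation argument. We do not give it explicitly, and we make no claim about the numerical size of the improvement. Theorem~\ref{thm:HB} leaves smaller values of $n$ undecided.
\end{remark}

\section{Admissible and minimax estimation}\label{sec:minimax}

\subsection{A bound on the gain from pooling}

One might hope to escape Theorem~\ref{thm:fixed} by letting the prior depend on $n$. This can restore admissibility, but only by giving up the benefit of pooling. Let
$$
\Delta=\eta\Vert\theta\Vert^2=\sigma^{-2}\min_\nu\sum_{i=1}^k\Vert\mu_i-\nu\Vert^2_{V_i^{-1}}
$$
be the noncentrality parameter for $\mathcal H_0$.

\begin{thm}\label{thm:gain}
There is a constant $C$, depending only on $p$, $k$ and the matrices $V_i,Q_i$, with the following property. Let $n\ge2$ and $\varepsilon\ge0$. Let $\muh=(\delta,Y)$ be equivariant, with $\delta$ contrast admissible, and suppose that
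\begin{equation}
R(\omega,\muh)\le r_0+\varepsilon(1+\Delta/n)\quad\text{for all }\omega.
\label{eqn:excess}
\end{equation}
Then, for all $\omega$ with $\Delta\le n$,
\begin{equation}
r_0-R(\omega,\muh)\le C(\log n)^{1+d/2}\big(1/n+\sqrt{\varepsilon/n}\,\big).
\label{eqn:gain}
\end{equation}
\end{thm}

By Lemma~\ref{lem:reduce}, this applies to every admissible equivariant estimator that satisfies (\ref{eqn:excess}). Consequently, if a sequence of equivariant estimators has uniformly bounded risk and saves a fixed positive amount under $\mathcal H_0$, then its members are inadmissible for all large $n$. For comparison, Lindley's estimator with $Q_i=V_i^{-1}$ and $d\ge3$ is minimax and saves $n(d-2)/(n+2)$ under $\mathcal H_0$.

The term $\sqrt{\varepsilon/n}$ is what linear shrinkage achieves. For $0<\lambda<1$ and $p\le2$, the estimator $((1-\lambda)Z,Y)$ is admissible, because it is so for each known $\sigma^2$ \cite{cohen}. It satisfies (\ref{eqn:excess}) with $\varepsilon$ of order $n\lambda^2$, and it saves at least $\lambda\tr Q_*$ under $\mathcal H_0$. We show next that the term $1/n$ is attained as well.

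\subsection{Admissible minimax equivariant estimators}

As in \cite{ikg}, let $q$ be the smallest eigenvalue of any of the matrices $V_iQ_i$. With $C_i=(V_iQ_iV_i)^{-1}$, put
$$
\nuh=\Big(\sum_iC_i\Big)^{-1}\sum_iC_iX_i,\qquad F=\frac1S\sum_i\Vert X_i-\nuh\Vert^2_{C_i}.
$$
For $b>0$, consider the equivariant estimator
\begin{equation}
\muh_i^{\,b}=X_i-\frac{bq}{1+b+qF}\,Q_i^{-1}V_i^{-1}(X_i-\nuh).
\label{eqn:simple}
\end{equation}
This shrinkage factor is due to Maruyama and Strawderman \cite{ms05}. Their admissibility results for it \cite{ms21,ms23} concern the model without $Y$. In contrast to $\muh^{HB1}$, it can remain admissible for every $n$ when $Y$ is present.

\begin{thm}\label{thm:adm}
If $p\le2$, $b>0$ and $b\ge(pk-2)/(n+2)$, then $\muh^{\,b}$ is admissible under $(\ref{eqn:loss})$.
\end{thm}

Combining the preceding results gives the following answer to the question in the Introduction.

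\begin{thm}\label{thm:exist}
For any $n$, $V_i$ and $Q_i$, an admissible minimax equivariant estimator exists if and only if $p\le2$ and $p(k-1)\ne2$. If $p\le2$ and $d\ge3$, then $\muh^{\,b}$ is such an estimator for
\begin{equation}
(pk-2)/(n+2)\le b\le2(d-2)/(n+2).
\label{eqn:range}
\end{equation}
In this case, let $\Gamma_n$ be the supremum of the risk saved under $\mathcal H_0$ over all admissible minimax equivariant estimators. There are positive constants $C'$ and $C$, not depending on $n$, such that
$$
C'/n\le\Gamma_n\le C(\log n)^{1+d/2}/n,\qquad n\ge2 .
$$
\end{thm}

\begin{proof}
Lemma~\ref{lem:reduce} excludes $p\ge3$. Recall that the observation is admissible for a normal mean of dimension at most two \cite{js}. This holds for each known $\sigma^2$, and $S$ then acts only as a randomization. If $d=1$, then $pk=2$ and $X$ itself has the required properties. If $d=2$, then (\ref{eqn:riskdiff}) and strict convexity show that $(\delta,Y)$ is minimax only for $\delta=Z$. The estimator is then $X$, which is inadmissible because $pk\ge3$.

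Now let $p\le2$ and $d\ge3$. Since $p$ divides $d$, we have $d\ge p+2$, so the interval (\ref{eqn:range}) is nonempty. Put $\phi(F)=bqF/(1+b+qF)$. The unbiased risk estimate in \cite[Theorem~4]{ikg} gives
$$
r_0-R(\omega,\muh^{\,b})=\E\big[\{2(d-2)-(n+2)\phi\}\phi/F+4(1+\phi)\phi'\big]\ge4\,\E\,\phi'(F)>0 .
$$
Hence $\muh^{\,b}$ is minimax, and it is admissible by Theorem~\ref{thm:adm}. We have $\phi'(F)\ge bq/\{(1+b)(1+qF)^2\}$, and $\Pr(qF\le1)$ under $\mathcal H_0$ is bounded away from zero uniformly in $n$. This proves the lower bound on $\Gamma_n$. The upper bound is Theorem~\ref{thm:gain} with $\varepsilon=0$.
\end{proof}

\section{Proofs}\label{sec:proofs}

It remains to prove Theorems \ref{thm:main}, \ref{thm:HB}, \ref{thm:gain} and \ref{thm:adm}. The following elementary fact is used twice.

\begin{lem}\label{lem:convex}
Let $\ell_j$ be smooth convex functions on $\Bb$ with $\ell_j(0)=0$. If $\nabla\ell_j$ has a finite limit almost everywhere, then $\ell_j$ converges locally uniformly to a convex function whose gradient is that limit almost everywhere.
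\end{lem}

\begin{proof}
Since $\ell_j(u)\le u^\top\nabla\ell_j(u)$, the sequence is bounded above at each point of a dense set. By convexity it is bounded above on compact sets, and $\ell_j(u)\ge-\ell_j(-u)$ bounds it below. It is therefore uniformly Lipschitz on compact sets. Every subsequential limit vanishes at the origin and has the stated gradient, so all these limits coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume that no estimator (\ref{eqn:dom}) dominates $\delta$. Fix $\kappa\in(0,1/2)$ and put $t=K+\kappa/2$. The estimators being compared are scale equivariant, so we take $\sigma=1$ and $\theta=\vt$. The density of $(U,T)$ is then
$$
\varrho(u)\,T^{K-1}\exp\big(\sqrt T\,\vt^\top u-T/2-\Vert\vt\Vert^2/2\big),\qquad \varrho(u)\propto(1-\Vert u\Vert^2)^{n/2-1}.
$$
As the risk is finite somewhere, $g$ is locally square integrable on $\Bb$. Write $N_{t,\vt}$ for (\ref{eqn:N}) when $\pi$ is the unit mass at $\vt$.

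\medskip\noindent\emph{Step 1: the risk difference factorizes.}
For $r<1$ and $h\in L^2(\Bb_r;\Rb^d)$, extended by zero, define
\begin{align*}
A_\vt(h)&=\E\{T^{(1+\kappa)/2}h(U)^\top(\delta-\vt)\}=\int h^\top(gN_{t+1,\vt}-\nabla N_{t,\vt})\,\varrho\,du,\\
B_\vt(h)&=\E\{T^{1+\kappa}\Vert h(U)\Vert^2\}=\int\Vert h\Vert^2N_{t+1+\kappa/2,\vt}\,\varrho\,du,
\end{align*}
and $D_\vt=2A_\vt+B_\vt$. For $0<s<1$, the function $m_s(\zeta_1)=\E|Y_1|^{-s}$ is positive, continuous and asymptotic to $|\zeta_1|^{-s}$ at infinity. We may therefore choose $\epsilon>0$ with $\epsilon m_{2\kappa}\le m_\kappa/2$ everywhere. By independence, using $\epsilon h$ in (\ref{eqn:dom}) changes the risk, wherever it is finite, by
$$
2\epsilon m_\kappa A_\vt(h)+\epsilon^2m_{2\kappa}B_\vt(h)\le\epsilon m_\kappa\{D_\vt(h)-B_\vt(h)/2\}.
$$
Hence no nonzero $h$ satisfies $D_\vt(h)\le0$ for all $\vt$.

\medskip\noindent\emph{Step 2: approximating priors.}
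We use the separation argument of Stein \cite{stein55}. Let $j\ge2$ and $r=1-1/j$. For $\vt\in\Rb^d$ and $\gamma>0$, the sets
$$
\{h:\ D_0(h)\le-1/j,\ D_\vt(h)\le\gamma\}
$$
are closed, bounded and convex in $L^2(\Bb_r;\Rb^d)$. By Step~1 their intersection is empty. By weak compactness, this is already so for finitely many points $\vt_1,\ldots,\vt_m$ and a single $\gamma$. Thus the convex set
$$
\{x\in\Rb^{m+1}:\ \text{for some }h,\ x_0\ge D_0(h)+1/j\ \text{ and }\ x_i\ge D_{\vt_i}(h)-\gamma\ \ (1\le i\le m)\}
$$
does not contain the origin. So there are $c_i\ge0$, not all zero, with $\sum_{i=0}^m c_ix_i\ge0$ on this set. Taking $h=0$ shows that $c_0>0$, and we normalize so that $c_0=1$.

Let $\pi_j$ be the sum of a unit mass at $0$ and masses $c_i$ at $\vt_i$. Then $\int D_\vt(h)\,\pi_j(d\vt)\ge-1/j$ for all $h$. Minimizing over $h$ gives
\begin{equation}
\int_{\Bb_{1-1/j}}\mathcal E_j\,\varrho\,du\le\frac1j,\qquad
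\mathcal E_j=\frac{\Vert gN_{t+1,\pi_j}-\nabla N_{t,\pi_j}\Vert^2}{N_{t+1+\kappa/2,\pi_j}} .
\label{eqn:regret}
\end{equation}

\medskip\noindent\emph{Step 3: passage to the limit.}
Put $f_j=N_{t,\pi_j}$ and $w_j=N_{t+1,\pi_j}/f_j>0$. The atom at the origin gives $f_j\ge f_*=2^t\Gamma(t)$. Since $v^{1+\kappa/2}\le1+v^2$,
\begin{equation}
\Vert gw_j-\nabla\log f_j\Vert^2\le\mathcal E_j\mathcal W_j,\qquad \mathcal W_j=(f_j+N_{t+2,\pi_j})/f_j^2 .
\label{eqn:EW}
\end{equation}
Let a prime denote $u^\top\nabla$, the derivative with respect to $\log\Vert u\Vert$ along a ray. By (\ref{eqn:rec}), we have $w_j=2t+f_j'/f_j$ and $N_{t+2,\pi_j}/f_j=w_j^2+2w_j+w_j'$. Therefore
$$
\mathcal W_j=\left\{1-\Big(\frac1{1+w_j}\Big)'\right\}\Big\{(1+2t)f_j^{-1/2}-2(f_j^{-1/2})'\Big\}^2 .
$$
Both expressions in braces are positive, the second being $(1+w_j)f_j^{-1/2}$. Over an interval of length $l$ in $\log\Vert u\Vert$, their integrals are at most $l+1$ and $\{(1+2t)l+2\}f_*^{-1/2}$, respectively. By H\"older's inequality, $\int\mathcal W_j^{1/3}du$ is bounded in $j$ on every compact shell $0<r_1\le\Vert u\Vert\le r_2<1$. On such a shell, (\ref{eqn:regret}) now gives
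$$
\int(\mathcal E_j\mathcal W_j)^{1/4}du\le\Big(\int\mathcal E_j\,du\Big)^{1/4}\Big(\int\mathcal W_j^{1/3}du\Big)^{3/4}\longrightarrow0 .
$$

By (\ref{eqn:EW}), $gw_j-\nabla\log f_j\to0$ almost everywhere along a subsequence. Taking the inner product with $u$ yields $(1-u^\top g)w_j\to2t$. As $w_j>0$, it follows that, almost everywhere,
$$
u^\top g<1,\qquad \nabla\log f_j\to2tg/(1-u^\top g).
$$
Each $f_j$ is a Laplace transform and hence log-convex. Lemma~\ref{lem:convex} gives $f_j/f_j(0)\to e^{t\Lambda}$ on $\Bb$, where $\Lambda$ is convex, $\Lambda(0)=0$ and (a) holds. By (a), $\Lambda$ does not depend on $t$.

The function $f_j/f_j(0)$ is the Laplace transform of $\sqrt G\,\Theta_j$. Here $G\sim\chi^2_{2t}$ is independent of $\Theta_j$, whose law is proportional to $e^{-\Vert\vt\Vert^2/2}\pi_j(d\vt)$. By the continuity theorem, $\sqrt G\,\Theta_j$ converges in law to a vector with Laplace transform $e^{t\Lambda}$ on $\Bb$. Hence the $\Theta_j$ are tight, and any limit law provides a measure $\pi_t$ with $e^{t\Lambda}=N_{t,\pi_t}$ on $\Bb$.

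\medskip\noindent\emph{Step 4: absence of zeros.}
Choose $s,t\in(K,K+1/4)$ with $s/t$ irrational, and abbreviate $N_t=N_{t,\pi_t}$. The identity
$$
tN_t\nabla N_s=sN_s\nabla N_t
$$
holds on $\Bb$, and hence on $\Dc$. Suppose that $N_t(u_0)=0$ for some $u_0\in\Dc$. The functions $N_t(zu_0)$ and $N_s(zu_0)$ are holomorphic in $z$ near $[0,1]$ and equal one at $z=0$. They thus vanish at $z=1$ to finite orders $m_1\ge1$ and $m_2\ge0$. Comparing the residues of their logarithmic derivatives gives $tm_2=sm_1$, which is impossible.

So $N_t$ has no zeros in the simply connected domain $\Dc$, and $t^{-1}\log N_t$ extends $\Lambda$ holomorphically. Property (b) holds on $\Dc$ by analytic continuation. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:HB}}

Put $\alpha=d/2+a>0$ and $\beta=n/2-a-c\ge6$, so that $t=K-c=\alpha+\beta$. For $u=(y,0,\ldots,0)^\top$ and $z=1-y^2$, the prior (\ref{eqn:HB}) gives
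$$
N_{t,\pi}(u)\propto\int_0^1\frac{\lambda^{\alpha-1}d\lambda}{\{z+\lambda(1-z)\}^{\alpha+\beta}}=z^{-\beta}G(z),\qquad
G(z)=\int_0^1v^{\alpha-1}(1-v+vz)^{\beta-1}dv .
$$
For $0<z\le1$ the equality follows from the substitution $\lambda=vz/(1-v+vz)$, and the formula extends to $\re z>0$ by analytic continuation. By Proposition~\ref{prp:zero}, it suffices to show that $G$ has a zero with $\re z>0$. We use the argument principle in the first quadrant.

\medskip\noindent\emph{Step 1: values on the imaginary axis.}
Let $m=\alpha-1$ and let $B_0=B(\beta,\alpha)$ be the beta function. For $z=i\tan x$ with $0\le x<\pi/2$,
\begin{equation}
G(z)=(1-z)^{-\alpha}\{B_0-I(x)\},\qquad I(x)=\int_0^zv^{\beta-1}(1-v)^{m}dv=e^{i(\pi\beta/2-mx)}P(x),
\label{eqn:GI}
\end{equation}
where
$$
P(x)=\int_0^xA(s)e^{im(x-s)}ds,\qquad A(s)=(\tan s)^{\beta-1}(\sec s)^{\alpha+1}.
$$
The ratio $A(s)/s^{\beta-1}$ is increasing, convex and at least one. Hence $A''\ge(s^{\beta-1})''>0$. Integration by parts gives
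\begin{equation}
\re P(x)=\int_0^xA''(s)\frac{1-\cos m(x-s)}{m^2}\,ds>0,\qquad
\im P(x)=\int_0^xA'(s)\frac{1-\cos m(x-s)}{m}\,ds,
\label{eqn:P}
\end{equation}
for $x>0$, with the limiting interpretation when $m=0$. Thus $(|I|^2)'=2A\re P>0$. Moreover,
\begin{equation}
G(z)/z^{\beta-1}\to1/(\alpha+\beta-1)\quad\text{uniformly as }|z|\to\infty\text{ in the closed quadrant},
\label{eqn:Ginf}
\end{equation}
so $|I(x)|\to\infty$ as $x\to\pi/2$. There is therefore a unique $x_*$ with $|I(x_*)|=B_0$. A continuous argument of $I(x)$ is $\Psi(x)=\pi\beta/2-mx+\Arg P(x)$, where $|\Arg P|<\pi/2$.

\medskip\noindent\emph{Step 2: we have $\Psi(x_*)>2\pi$.}
This is immediate if $m\le0$. If $m>0$, then $\Arg P\ge0$ by (\ref{eqn:P}). Since $\pi\beta/3\ge2\pi$, it is enough to prove that $x_*<x_1=\pi\beta/(6m)$, and we may assume $x_1<\pi/2$. By (\ref{eqn:P}) and the lower bound on $A''$,
$$
|I(x_1)|\ge\int_0^{x_1}s^{\beta-1}\cos m(x_1-s)\,ds\ge\frac{x_1^\beta}\beta\left\{1-\frac{(mx_1)^2}{(\beta+1)(\beta+2)}\right\}.
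$$
Also $B_0\le\int_0^\infty v^{\beta-1}e^{-mv}dv=\Gamma(\beta)m^{-\beta}$. Hence
$$
\frac{|I(x_1)|}{B_0}\ge\frac{(\pi\beta/6)^\beta}{\Gamma(\beta+1)}\left\{1-\frac{\pi^2\beta^2}{36(\beta+1)(\beta+2)}\right\}.
$$
The first factor is $\pi^6/720>1.33$ at $\beta=6$. Its logarithmic derivative is at least $1+\log(\pi/6)-1/\beta>0.18$, so it exceeds $1.59$ for $\beta\ge7$. The second factor exceeds $0.81$ for $\beta\le7$ and $0.72$ for all $\beta$. The product is thus greater than one, and $x_*<x_1$.

\medskip\noindent\emph{Step 3: existence of a zero.}
Suppose that $G$ has no zero with $\re z>0$. Take the branch of $\arg G$ on the quadrant that vanishes on $[0,\infty)$. By (\ref{eqn:GI}), the only possible zero on the boundary is a simple one at $i\tan x_*$. For $x\ne x_*$, let $\chi(x)=\arg G(i\tan x)-\alpha x$. This is an argument of $B_0-I(x)$.

For $x<x_*$, we have $|\chi(x)|<\pi/2$. For $x>x_*$, there is a fixed integer $l$ with
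$$
\chi(x)=\Psi(x)-\pi+\Arg\{1-B_0/I(x)\}+2\pi l .
$$
As $x\to\pi/2$, (\ref{eqn:Ginf}) shows that $\chi(x)\to\pi(\beta-\alpha-1)/2$, which is also the limit of $\pi\beta/2-mx-\pi$. Both $\Arg P$ and $\Arg(1-B_0/I)$ lie in $(-\pi/2,\pi/2)$, so $l=0$. Consequently $\Psi(x_*)\le\chi(x_*+)+3\pi/2$.

If $G(i\tan x_*)\ne0$, then $\chi$ is continuous at $x_*$ and $\Psi(x_*)\le2\pi$. Otherwise $\chi$ jumps by $\pi$, so $\Psi(x_*)\le3\pi$. In that case $I(x_*)=B_0$ makes $\Psi(x_*)$ a multiple of $2\pi$, and again $\Psi(x_*)\le2\pi$. Both cases contradict Step~2. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:gain}}

Take $\sigma=1$ and put $\tau=1/n+\sqrt{\varepsilon/n}$. Write $\delta=Z+\sqrt T\gamma(U)$, so that $\gamma(u)=g(u)-u$. The constants below do not depend on $n$, $\varepsilon$ or $\delta$.

\medskip\noindent\emph{Step 1: $\gamma$ is small in mean square.}
Average (\ref{eqn:riskdiff}) and (\ref{eqn:excess}) over $\theta\sim\Nc_d(0,nI_d)$. Marginally $Z\sim\Nc_d\{0,(n+1)I_d\}$, and $\E(Z-\theta\mid Z,S)=Z/(n+1)$. This gives
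$$
\E\Vert\sqrt T\gamma(U)+Z/(n+1)\Vert^2_{Q_*}\le\varepsilon(1+d)+\tr Q_*/(n+1),
$$
and hence $\E\{T\Vert\gamma(U)\Vert^2\}\le C(\varepsilon+1/n)$. The event $n/2\le S\le2n$ has probability bounded away from zero. Given such a value of $S$, we have $T\ge n/2$, and the density of $U$ on $\Bb_r$ is bounded below by a positive constant depending only on $r$ and $d$. Therefore
\begin{equation}
\Vert\gamma\Vert_{L^2(\Bb_r)}\le C_r\tau\qquad\text{for every }r<1.
\label{eqn:L2}
\end{equation}

\medskip\noindent\emph{Step 2: $\gamma$ is bounded on a fixed complex ball.}
We claim that there is $\tau_0>0$ such that, if $\tau\le\tau_0$, then $\gamma$ has a holomorphic version with $\Vert\gamma\Vert\le1$ on $\{u\in\Cb^d:\Vert u\Vert<0.95\}$.

If not, take counterexamples $g_j$ with $\tau_j\to0$, and let $\Lambda_j$ be given by Theorem~\ref{thm:main}. By (\ref{eqn:L2}), we may assume that $g_j(u)\to u$ almost everywhere. Lemma~\ref{lem:convex} then gives $\Lambda_j\to\Lambda_0=-\log(1-u^\top u)$ locally uniformly on $\Bb$.

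Since a positive multiple of $\Lambda_j$ is the logarithm of a Laplace transform, $\re\Lambda_j(u)\le\Lambda_j(\re u)$. By the Borel--Carath\'eodory inequality, the $\Lambda_j$ are locally uniformly bounded on the complex unit ball. By Montel's theorem and the identity theorem, they converge to $\Lambda_0$ locally uniformly there. Now $2+u^\top\nabla\Lambda_0=2/(1-u^\top u)$ has modulus at least one. Hence $g_j=\nabla\Lambda_j/(2+u^\top\nabla\Lambda_j)$ is eventually holomorphic on $\Vert u\Vert<0.95$ and tends to $u$ uniformly there. This is a contradiction.

If $\tau>\tau_0$, then (\ref{eqn:gain}) follows from $R\ge0$. We assume from now on that $\tau\le\tau_0$.

\medskip\noindent\emph{Step 3: the derivative of $\gamma$ is small.}
Fix a real $u_0$ with $\Vert u_0\Vert\le0.9$, and put $l=1/(50\sqrt d)$ and $m=\lceil\log_2n\rceil$. By Step~2, $\Vert\gamma\Vert\le1$ on the polydisc of radius $2l$ about $u_0$. Let $P$ be the Taylor polynomial of $\gamma$ of degree $m$ at $u_0$. Cauchy's inequality, applied on complex lines through $u_0$, gives $\Vert\gamma-P\Vert\le2^{-m}\le\tau$ on the cube $u_0+[-l,l]^d$. By (\ref{eqn:L2}), the $L^2$ norm of $P$ on this cube is at most $C\tau$.

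Expand $P$ in products of orthonormal Legendre polynomials on the cube. There are at most $(m+1)^d$ terms. At the center, each basis function has absolute value at most $C$ and gradient at most $Cm$. The Cauchy--Schwarz inequality yields
\begin{equation}
\Vert\gamma(u_0)\Vert+\Vert\nabla\gamma(u_0)\Vert\le Cm^{1+d/2}\tau .
\label{eqn:C1}
\end{equation}

\medskip\noindent\emph{Step 4: the risk.}
Fix a smooth function $0\le\chi\le1$ that equals one on $\Bb_{0.8}$ and zero outside $\Bb_{0.9}$. Put $e=Z-\theta$. The quantity $\Vert e\Vert^2_{Q_*}-\Vert e+\sqrt T\gamma\Vert^2_{Q_*}$ is bounded above both by $-2\sqrt Te^\top Q_*\gamma$ and by $\Vert e\Vert^2_{Q_*}$. Hence
$$
r_0-R(\omega,\muh)\le-2\,\E\{\sqrt T\,e^\top Q_*(\chi\gamma)(U)\}+\E\big[\{1-\chi(U)\}\Vert e\Vert^2_{Q_*}\big].
$$
Let $f=\chi\gamma$, with Jacobian $Df$. For fixed $S$, the Jacobian of $Z\mapsto\sqrt Tf(U)$ is $f(U)U^\top+Df(U)(I_d-UU^\top)$. By Stein's identity and (\ref{eqn:C1}), the first term is at most $Cm^{1+d/2}\tau$.

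Finally, $\Vert U\Vert\ge0.8$ means that $\Vert Z\Vert^2\ge16S/9$. When $\Vert\theta\Vert^2\le n$, this requires $S<0.9n$ or $\Vert e\Vert>\sqrt n/4$. These events have exponentially small probability, so the second term is at most $C/n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:adm}}

Let $C_0=(\Sigma Q\Sigma)^{-1}$ and $B=qQ_*^{-1}$. Since $\Sigma Q\Sigma\ge q\Sigma$, we have $0<B\le I_d$. The projection identity
$$
C_0-C_0J(J^\top C_0J)^{-1}J^\top C_0=H^\top Q_*^{-1}H
$$
shows that $qF=Z^\top BZ/S$. It also shows that, in the coordinates $(\theta,\zeta)$, the estimator (\ref{eqn:simple}) is
$$
\delta^*(z,y,s)=\Big(z-\frac{b}{1+b+z^\top Bz/s}\,Bz,\ y\Big).
$$
As in Lemma~\ref{lem:reduce}, we may use the identity matrix in the loss. We apply Blyth's method \cite{blyth,bh}, with an iterated logarithmic cutoff like the one in \cite{ms20}.

For a prior $\Pi$ on $(\theta,\zeta,\eta)$, put
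$$
M(z,y,s)=\int\eta^{(n+d+p)/2}\exp\{-\eta(s+\Vert z-\theta\Vert^2+\Vert y-\zeta\Vert^2)/2\}\,d\Pi,\qquad D=-2\,\partial M/\partial s .
$$
The Bayes rule is $\delta_\Pi=(z,y)+\nabla_{z,y}M/D$. For finite $\Pi$, the integrated risk of $\delta^*$ exceeds that of $\delta_\Pi$ by a fixed constant times
\begin{equation}
\int\Vert\delta^*-\delta_\Pi\Vert^2D\,s^{n/2-1}\,dz\,dy\,ds .
\label{eqn:blyth}
\end{equation}

\medskip\noindent\emph{Step 1: the priors.}
Let $\eta_\lambda=\lambda+\lambda^{-b}$ for $\lambda>0$, and define
$$
M_0=\int_0^\infty\exp\{-(\eta_\lambda s+\lambda z^\top Bz)/2\}\,\frac{d\lambda}\lambda,\qquad D_0=-2\,\partial M_0/\partial s .
$$
Write $\langle\cdot\rangle$ for the mean under the normalized integrand. Integration by parts gives $bs\langle\lambda^{-b}\rangle=(s+z^\top Bz)\langle\lambda\rangle$. Hence $\langle\lambda\rangle/\langle\eta_\lambda\rangle=b/(1+b+z^\top Bz/s)$, which means that $\delta^*=(z,y)+\nabla_{z,y}M_0/D_0$.

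For $j\ge1$, let $\psi_j(\xi)=\max\{0,1-j^{-1}\log\log(1/\xi)\}$ for $0<\xi\le1/e$, and let $\psi_j(\xi)=1$ for $\xi>1/e$. With $v=s+\Vert z\Vert^2+\Vert y\Vert^2$, put
\begin{equation}
\Phi_j(v)=\int_0^\infty e^{-\xi v/2}\,d\psi_j^2(\xi)=\int_0^\infty e^{-x}\psi_j^2(2x/v)\,dx,\qquad M_j=M_0\,\Phi_j(v).
\label{eqn:Phi}
\end{equation}
Then $M_j$ is the mixture, with respect to $d\psi_j^2(\xi)\,d\lambda/\lambda$, of the functions
\begin{equation}
\exp\big[-\{(\eta_\lambda+\xi)s+z^\top(\lambda B+\xi I_d)z+\xi\Vert y\Vert^2\}/2\big].
\label{eqn:kernel}
\end{equation}
Each of these is the function $M$ of a prior that fixes $\eta=\eta_\lambda+\xi$ and makes $\theta$ and $\zeta$ independent centered normal vectors, with covariance matrices $(\lambda B+\xi I_d)^{-1}-\eta^{-1}I_d$ and $(\xi^{-1}-\eta^{-1})I_p$. These matrices are positive definite, and the total mass of that prior is
$$
w(\lambda,\xi)=(\eta_\lambda+\xi)^{-n/2}\det(\lambda B+\xi I_d)^{-1/2}\xi^{-p/2}.
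$$
The support of $d\psi_j^2$ is bounded away from zero, and $\int\eta_\lambda^{-n/2}d\lambda/\lambda<\infty$. So $M_j$ comes from a finite prior $\Pi_j$.

\medskip\noindent\emph{Step 2: the excess risk.}
We have $D_j=\Phi_jD_0-2\Phi_j'M_0\ge\Phi_jD_0$ and $\delta_{\Pi_j}=(\Phi_jD_0/D_j)\,\delta^*$. Since $\Vert\delta^*\Vert^2\le v$,
$$
\Vert\delta^*-\delta_{\Pi_j}\Vert^2D_j\le4\,\frac{v(\Phi_j')^2}{\Phi_j}\,\frac{M_0^2}{D_0}.
$$
The Cauchy--Schwarz inequality, applied to the second integral in (\ref{eqn:Phi}) after differentiation and to $M_0$, gives
$$
\frac{v(\Phi_j')^2}{\Phi_j}\le2\int_0^{1/e}e^{-\xi v/2}\xi^2\psi_j'(\xi)^2\,d\xi,\qquad
\frac{M_0^2}{D_0}\le\int_0^\infty\eta_\lambda^{-1}e^{-(\eta_\lambda s+\lambda z^\top Bz)/2}\,\frac{d\lambda}\lambda .
$$
The integral of (\ref{eqn:kernel}) against $s^{n/2-1}dz\,dy\,ds$ is a constant times $w(\lambda,\xi)$. Hence (\ref{eqn:blyth}) for $\Pi_j$ is at most
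$$
C\int_0^{1/e}\xi^{2-p/2}\psi_j'(\xi)^2\,\mathcal I(\xi)\,d\xi,\qquad
\mathcal I(\xi)=\int_0^\infty\eta_\lambda^{-n/2-1}(\lambda+\xi)^{-d/2}\,\frac{d\lambda}\lambda .
$$
Let $A=b(n+2)$, so that $A>0$ and $A-d\ge p-2$. The range $\lambda>1$ contributes a bounded amount to $\mathcal I$, and $\eta_\lambda^{-n/2-1}\le\lambda^{A/2}$. Splitting the remaining range at $\lambda=\xi$ and using $p\le2$, we obtain
$$
\mathcal I(\xi)\le C+C\xi^{(A-d)/2}+\int_\xi^1\lambda^{(A-d)/2}\,\frac{d\lambda}\lambda\le C\xi^{p/2-1}\log(1/\xi),\qquad \xi\le1/e .
$$
Thus (\ref{eqn:blyth}) is at most $C\int_0^{1/e}\xi\log(1/\xi)\psi_j'(\xi)^2\,d\xi=C/j$.

\medskip\noindent\emph{Step 3: conclusion.}
Suppose that the risk of $\delta'$ nowhere exceeds that of $\delta^*$, which is finite. Then $(\delta'+\delta^*)/2$ improves on $\delta^*$ by at least $\eta\E\Vert\delta'-\delta^*\Vert^2/4$. Since $\psi_j\ge\psi_1$, we have $D_j\ge\Phi_1D_0$. Integrating with respect to $\Pi_j$ therefore gives
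$$
\int\Vert\delta'-\delta^*\Vert^2\,\Phi_1D_0\,s^{n/2-1}\,dz\,dy\,ds\le4C/j\qquad\text{for all }j .
$$
Hence $\delta'=\delta^*$ almost everywhere, and $\delta^*$ is admissible. \hfill$\Box$

\end{document}
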